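# The Limits of Symmetric and Product Shifts for Learning DNFs and Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive distribution shift makes parities and juntas tractable by training on a simple fixed distribution, such as a mixture of biased coins. We show that this approach does not extend to DNFs and decision trees. Under every permutation-invariant training distribution, learning polynomial-size DNFs for the uniform test distribution costs $d^{\Omega(\log d/\log\log d)}$ in the statistical query model. This nearly matches the cost $d^{O(\log d)}$ of learning with no shift. For polynomial-size decision trees the cost is $d^{\Omega(\sqrt{\log d})}$.

For $s$-term DNFs, the bound holds for every fixed mixture of $s^{1-\gamma}$ arbitrary product distributions, for any constant $\gamma>0$, even after the data are filtered. This threshold is sharp: a fixed mixture of $s\cdot\mathrm{polylog}(d)$ products permits polynomial-time learning, and so does a random mixture of $O(\log^2 s)$ products. Assuming that juntas are hard under the uniform distribution, we also rule out all polynomial-time learners for permutation-invariant shifts and for mixtures of $d^{o(1)}$ products.

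## 1 Introduction

In the framework of Medvedev et al. (2026), a learner is tested on a distribution $\mathcal D$ but trains on correctly labeled examples from another distribution $\mathcal D'$. In its deterministic version, D-DS-PAC, one $\mathcal D'$ must serve every target in the class. In its randomized version, R-DS-PAC, $\mathcal D'$ is drawn at random, independently of the target.

The training distributions that they construct for parities and juntas are very simple. The three explicit deterministic ones (their Theorems 4.3, 4.5 and 4.6) are invariant under permutations of the coordinates. The randomized one (their Theorem 4.8) mixes two product distributions. They ask whether DNFs and decision trees can also be learned from a fixed shift, whether gradient descent can do it, and whether randomizing the shift is ever necessary.

We determine how far shifts of this kind can go. Inputs lie in $\{0,1\}^d$, labels are $\pm1$ with $+1$ meaning true, and the test distribution is the uniform distribution $\mathcal U$. Logarithms are to base 2. The *biases* of a product distribution are the numbers $p_j=\Pr[x_j=1]$. We call the distribution *homogeneous* if all its biases are equal.

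**Definition 1.1 (Product Shift).** A distribution $\mathcal D'$ is a *$(t,K)$-product shift* if $\mathcal D'(x)\le K\,\mathcal M(x)$ for all $x$, where $\mathcal M$ is a finite mixture of product distributions, at most $t$ of which are not homogeneous.

Thus one may mix $t$ arbitrary product sources with any number of homogeneous ones. One may then apply any filter to the inputs that keeps at least a $1/K$ fraction of the data.

**Every permutation-invariant distribution is a $(0,d+1)$-product shift.** Such a distribution is a mixture of uniform distributions on the slices $\{|x|=j\}$. Slice $j$ is the homogeneous product of bias $j/d$ conditioned on $|x|=j$. This event has probability at least $1/(d+1)$, because $j$ is the mode of the binomial distribution.

**Statistical queries and gradient descent.** A statistical query (SQ) learner submits functions $\psi:\{0,1\}^d\times\{\pm1\}\to[-1,1]$ and receives $\mathbb E_{\mathcal D'}\psi(x,f(x))$ up to an error $\tau$ (Kearns, 1998). If it makes $N$ queries, we call $N/\tau$ its *cost*. Our lower bounds allow the learner to be adaptive, randomized, computationally unbounded and tailored to $\mathcal D'$.

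The model covers gradient descent on any architecture when the gradients are bounded and known only to precision $\tau$. In that case $N$ is the number of parameters times the number of steps (see Abbe et al., 2021). Our lower bounds use noiseless labels, so they also hold with label noise.

Section 2 explains the idea for homogeneous sources. Section 3 states the unconditional lower bounds, Section 4 treats arbitrary learners, and Section 5 shows that the bound on the number of sources is sharp. Proofs are in the appendices.

## 2 Warm-Up: A Small Tree Can Undo Every Homogeneous Bias

Under $\mathcal U$, DNFs and decision trees are hard for SQ learners because they can compute a parity of $\log d$ hidden bits (Blum et al., 1994). A constant bias destroys this example, since each relevant bit acquires an inverse-polynomial correlation with the label. Changing the junta does not help: $k$ suitably separated biases expose every $k$-junta (Arpe and Mossel, 2008; Medvedev et al., 2026).

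A decision tree, however, can remove the bias before it uses a bit. Read $x_1,\dots,x_L$ in order, and call a node *live* if it has not been made a leaf. Whenever two live nodes at the same depth have seen the same number of ones, make them leaves labeled $+1$ and $-1$. This is a truncated form of the coin-unbiasing procedures of Hoeffding and Simons (1970) and Elias (1972).

At each depth, at most one node survives for each number of ones. The tree $T$ therefore has at most $L^2+1$ leaves. Paired leaves are equally likely under every bias $p$, so
$$|\mathbb E_p T|\le (L+1)\max(p,1-p)^L .$$
The size is polynomial in $L$, while the remaining bias is exponentially small in $L$.

Take $L\approx\log^2 d$ and multiply $r=\Theta(\log d/\log\log d)$ copies of $T$ on disjoint blocks. The result is a tree with at most $d$ leaves. A bounded function of fewer than $r$ coordinates misses one of the blocks. Its correlation with the tree is thus $d^{-\Omega(\log d)}$, simultaneously for all $p\in[1/4,3/4]$.

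Two obstacles remain. Sources with unequal biases do not produce equally likely nodes. Sources that are nearly deterministic supply too little randomness to extract.

## 3 DNFs and Decision Trees Stay Hard Under Product Shifts

**Theorem 3.1 (Product Shifts Barely Help with DNFs).** *Fix constants $0\le\beta<\alpha$. There is $c>0$ such that the following holds for all large $d$. Let $\mathcal D'$ be a $(d^\beta,K)$-product shift. If an SQ learner trained on $\mathcal D'$ has expected error at most $0.49$ under $\mathcal U$ for every DNF with at most $d^\alpha$ terms, then*
$$NK/\tau\ \ge\ d^{\,c\log d/\log\log d}.$$

Without any shift, these DNFs can be learned at cost $d^{O(\log d)}$ (Verbeurgt, 1990; Feldman, 2012). So for polynomial $K$, the best product shift improves this exponent by at most a factor $O(\log\log d)$.

**Theorem 3.2 (Product Shifts Do Not Make Decision Trees Tractable).** *In Theorem 3.1, replace DNFs by decision trees with at most $d^\alpha$ leaves.*

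*(a) If all biases in $\mathcal M$ lie in $[1/4,3/4]$, the same bound holds.*

*(b) For arbitrary biases and $2\beta<\alpha$, we have $NK/\tau\ge d^{\,c\sqrt{\log d}}$.*

Taking $\beta=0$ and $K=d+1$ gives the bounds for permutation-invariant distributions, for every $\alpha>0$.

The main tool replaces the exact pairing of Section 2 by approximate cancellation among many nodes.

**Lemma 3.3 (Balancing Trees).** *Let $V$ be a space of real functions on $\{0,1\}^L$ of dimension at most $m$, where $m,L\ge1$. Let $0<\zeta\le1/2$ and $W=\lceil16m\log(mL/\zeta)\rceil$. There are a decision tree $T:\{0,1\}^L\to\{\pm1\}$ with at most $WL+1$ leaves and a set $R$ of at most $W$ points such that*
$$\Big|\sum_xT(x)\varphi(x)\Big|\le\zeta\sum_x|\varphi(x)|+\sum_{x\in R}|\varphi(x)|\qquad\text{for all }\varphi\in V.$$

The size depends only logarithmically on $1/\zeta$, so a polynomial-size tree can reach superpolynomial accuracy.

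We apply the lemma once, to all low-degree statistics of all sources together. The tree size then grows linearly in $t$, whereas multiplying $r$ separate trees would cost $t^r$. Nearly deterministic sources are handled by a *mask*, which makes the label constant on almost all of their mass but on almost none of the mass of $\mathcal U$. DNFs can implement stronger masks than trees, which accounts for the difference between the two theorems.

## 4 Hardness Beyond Statistical Queries

SQ bounds do not cover all algorithms, nor do they cover high-precision SGD with small batches (Abbe et al., 2021). We therefore also give a reduction from learning juntas with no shift. Here a learner is a randomized circuit that receives training examples and a test point and predicts the label.

**Theorem 4.1 (Shifted Decision Trees Are as Hard as Unshifted Juntas).** *Fix $\alpha>0$ and $C\ge1$, and let $1\le t=d^{o(1)}$. Let $\mathcal D'$ be a mixture of a permutation-invariant distribution and $t$ product distributions. Suppose that a circuit of size $d^C$, trained on $\mathcal D'$, learns decision trees with at most $d^\alpha$ leaves to expected error $\epsilon$ under $\mathcal U$. Put*
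$$n=\lfloor\sqrt d\rfloor,\qquad k=\Big\lfloor\frac{\alpha\log d}{8\log(t\log d)}\Big\rfloor .$$
*Then a circuit of size $d^{O(C)}$ learns $k$-juntas on $n$ variables from uniform examples, to expected error $\epsilon+o(1)$ under the uniform distribution.*

Note that $k\to\infty$, and that $k=\Theta(\log n/\log\log n)$ in the permutation-invariant case. Learning juntas of unbounded size from uniform examples is widely conjectured to require superpolynomial time (Mossel et al., 2004; Applebaum et al., 2010). Under the non-uniform form of this conjecture, no such shift makes decision trees tractable. The same follows for DNFs, since a tree with $s$ leaves is an $s$-term DNF.

## 5 How Many Sources Are Enough?

The next result shows that the condition $\beta<\alpha$ in Theorems 3.1 and 3.2(a) cannot be relaxed to allow any $\beta>\alpha$. Its proof adapts the smoothed analysis of Kalai and Teng (2008) and Kalai et al. (2009), and then applies a union bound.

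**Theorem 5.1 (Nearly Linearly Many Sources Suffice).** *Let $s\ge1$, $0<\epsilon\le1/2$ and $\ell=\log(s/\epsilon)$. There is an SQ learner, given the biases of its training mixture, that learns $s$-term DNFs to expected error $\epsilon$ under $\mathcal U$, with time and cost $\mathrm{poly}(d,s,1/\epsilon)$, from either of the following:*

*(a) a fixed mixture of $O(s\ell^2\log d)$ product distributions;*

*(b) a random mixture of $O(\ell^2)$ product distributions, drawn independently of the target.*

*In both cases all biases lie in $[0.49,0.51]$.*

By the simulation of Kearns (1998), this learner also tolerates random label noise.

For polynomial $s$ and constant $\epsilon$, a fixed mixture thus needs $s^{1\pm o(1)}$ sources for polynomial-cost SQ learning, while a random mixture needs only $O(\log^2s)$.

## 6 Summary and Open Questions

The table shows the SQ cost of learning size-$s$ targets to constant error under $\mathcal U$. Here $s=d^{\Theta(1)}$, and $\gamma>0$ is any constant.

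| Training distribution | DNFs | Decision trees |
|---|---|---|
| Uniform (previously known) | $d^{\Theta(\log d)}$ | $d^{\Theta(\log d)}$ |
| Any permutation-invariant distribution | $d^{\Omega(\log d/\log\log d)}$ | $d^{\Omega(\sqrt{\log d})}$ |
| Any $s^{1-\gamma}$ products with biases in $[1/4,3/4]$ | $d^{\Omega(\log d/\log\log d)}$ | $d^{\Omega(\log d/\log\log d)}$ |
| Any $s^{1-\gamma}$ products | $d^{\Omega(\log d/\log\log d)}$ | $d^{\Omega(\sqrt{\log d})}$ if $\gamma>1/2$ |
| Suitable $s\cdot\mathrm{polylog}(d)$ products | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |
| $O(\log^2 s)$ random products | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |

Symmetric shifts of the kind that work for parities and juntas therefore fail for DNFs and decision trees. Among mixtures of few products, randomizing the shift gives a superpolynomial advantage. This separation concerns a restricted family of shifts, and does not separate D-DS-PAC from R-DS-PAC in general.

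We leave three questions.

- *Can a permutation-invariant shift learn decision trees at cost $d^{O(\sqrt{\log d})}$?* Our proof suggests training at bias about $2^{-\sqrt{\log d}}$, but we have no matching algorithm.
- *Is the factor $\log\log d$ in Theorem 3.1 necessary?* Our construction uses depth $\omega(\log d)$, which is the source of this loss. For the same reason, our bounds do not apply to trees of logarithmic depth.
- *Does Theorem 4.1 extend to polynomially many sources?* The reduction uses a separate tree for each junta variable, and so pays a factor $t^k$ in size.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
- J. Arpe, E. Mossel. Multiple random oracles are better than one. arXiv:0804.3817, 2008.
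- J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. Combinatorica, 1981.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.
- D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.
- P. Elias. The efficient construction of an unbiased random sequence. Ann. Math. Statist., 1972.
- V. Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions. JMLR, 2007.
- V. Feldman. Learning DNF expressions from Fourier spectrum. COLT, 2012.
- L. Hellerstein, B. Rosell, E. Bach, S. Ray, D. Page. Exploiting product distributions to identify relevant variables of correlation immune functions. JMLR, 2009.
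- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- W. Hoeffding, G. Simons. Unbiased coin tossing with a biased coin. Ann. Math. Statist., 1970.
- A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS, 2009.
- A. Kalai, S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- M. Medvedev, I. Attias, E. Cornacchia, T. Misiakiewicz, G. Vardi, N. Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.
- E. Mossel, R. O'Donnell, R. Servedio. Learning functions of $k$ relevant variables. JCSS, 2004.
- G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
- K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. COLT, 1990.

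## A Additional Related Work

**Learning from several sources.** Arpe and Mossel (2008) and Hellerstein et al. (2009) use several homogeneous products to find the relevant variables of a junta. Feldman (2007) learns DNFs with non-adaptive membership queries, and Medvedev et al. (2026) convert this into a random training distribution supported on polynomially many points. These are upper bounds. We know of no earlier superpolynomial lower bound for DNFs or decision trees that holds against every mixture of polynomially many products, or against every permutation-invariant distribution.

**Smoothed analysis.** Kalai and Teng (2008) and Kalai et al. (2009) learn decision trees and DNFs under a randomly perturbed product distribution. Chandrasekaran and Klivans (2025) treat juntas under smoothed Markov random fields. In these works the perturbation is drawn after the target is fixed. Our results quantify the cost of reversing that order.

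**Lower bounds.** Blum et al. (1994) prove the $d^{\Omega(\log d)}$ SQ bound under $\mathcal U$. Vardi (2026) derives PAC hardness of juntas and decision trees from subexponential LWE. In neither setting does the learner choose the training distribution.

**Techniques.** Hiding a function with small low-degree coefficients on a random set of coordinates is a standard route to SQ bounds; see Dachman-Soled et al. (2015). The pigeonhole step in Lemma 3.3 is the basic form of partial coloring (Beck, 1981). Our contribution is to interleave partial coloring with the growth of a tree, and to combine the resulting trees with masks.

## B Constructing Balancing Trees

**Proof of Lemma 3.3.** We may assume $\dim V=m$, by padding the basis below with zero functions if necessary. Choose a basis $\varphi_1,\dots,\varphi_m$ in the $\ell_1$ unit ball of $V$ that maximizes the absolute value of the determinant. By Cramer's rule, every $\varphi\in V$ has coefficients of magnitude at most $\|\varphi\|_1$ in this basis.

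Put $\zeta'=\zeta/(2mWL)$ and $A=\log(mL/\zeta)\ge1$. Since $W\le17mA$,
$$\log(2/\zeta'+1)\le\log(85\,mA\cdot mL/\zeta)\le 7+3A\le16A.$$
Hence $(2/\zeta'+1)^m\le2^W$.

Start with a live root, and identify each node with its subcube. For $i=1,\dots,L$, split every live node on $x_i$. Then repeat the following step while more than $W$ nodes are live.

Assign to each set $\mathcal A$ of live nodes the vector
$$\Big(\sum_{v\in\mathcal A}\sum_{x\in v}\varphi_j(x)\Big)_{j\le m}\in[-1,1]^m .$$
This cube splits into at most $2^W$ boxes of side at most $\zeta'$. There are more than $2^W$ sets, so two distinct sets $\mathcal A,\mathcal A'$ fall in the same box. Turn the nodes of $\mathcal A\setminus\mathcal A'$ into leaves labeled $+1$, and those of $\mathcal A'\setminus\mathcal A$ into leaves labeled $-1$. This creates at least one leaf. The new leaves together contribute at most $\zeta'$ in magnitude to each sum $\sum_xT(x)\varphi_j(x)$.

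After level $L$, the live nodes form a set $R$ of at most $W$ single points. Label them $+1$.

Each level has at most $W$ internal nodes, so the tree has at most $WL+1\le2WL$ leaves. This also bounds the number of steps. Therefore
$$\Big|\sum_{x\notin R}T(x)\varphi_j(x)\Big|\le2WL\zeta'=\zeta/m\qquad\text{for every }j.$$
Expanding $\varphi$ in the basis and adding the contribution of $R$ proves the lemma. ∎

## C Statistical Query Lower Bounds

Write $\mathcal M=\sum_P\lambda_PP$, with $t\le d^\beta$ non-homogeneous components. For a product distribution $P$ with biases $p_j$, define
$$\rho_j=\min(p_j,1-p_j),\qquad \rho(P)=\frac1d\sum_j\rho_j .$$
The *center* of $P$ is the point with coordinates $\mathbf 1[p_j>1/2]$. Coordinate $j$ differs from the center with probability $\rho_j$.

Given $\delta\le1/4$, call $P$ *rich* if $\rho(P)\ge\delta$, and *poor* otherwise. The uniform distribution is rich.

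If $B$ is a uniformly random set of $L$ coordinates and $P$ is rich, then
$$\Pr_B\Big[\sum_{j\in B}\rho_j<\delta L/2\Big]\le e^{-\delta L/8}.\tag{1}$$
This is the Chernoff bound, which also holds for sampling without replacement (Hoeffding, 1963). Outside this event, the marginal $P_B$ satisfies
$$\max_xP_B(x)=\prod_{j\in B}(1-\rho_j)\le e^{-\delta L/2}.\tag{2}$$

### C.1 Hiding a tree from the rich sources

**Lemma C.1.** *Fix $\gamma>0$, let $2^{-\sqrt{\log d}}\le\delta\le1/4$, and put*
$$r=\Big\lfloor\frac{\gamma\log d}{\log(120\ln d/\delta)}\Big\rfloor,\qquad L=\Big\lceil\frac{40r\ln d}{\delta}\Big\rceil .$$
*For large $d$, there are trees $T_B$, one on each set $B$ of $L$ coordinates, with at most $d^{\beta+\gamma+o(1)}$ leaves and the following property. For every rich $P$ that is homogeneous or a component of $\mathcal M$, and every $q:\{0,1\}^d\to[-1,1]$,*
$$\mathbb E_B\big|\mathbb E_P[qT_B]\big|\le2d^{-r/4}.$$

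**Proof.** Note that $r\to\infty$ and $L=d^{o(1)}$. Write $x^S=\prod_{j\in S}x_j$. Let $V_B$ be the span of the following functions on $\{0,1\}^B$, over all $S\subseteq B$ with $|S|<r$:

- $P_B(x)\,x^S$, for each non-homogeneous component $P$;
- $\mathbf 1[|x|=i]\,x^S$, for $0\le i\le L$.

The second family ensures that $V_B$ contains $P_B(x)x^S$ for every homogeneous $P$. The dimension of $V_B$ is at most
$$m=\big\lceil(t+L+1)(eL/r)^r\big\rceil\le d^{\beta+\gamma+o(1)},$$
because $eL/r\le120\ln d/\delta$. Apply Lemma 3.3 with $\zeta=d^{-10r}$ to obtain $T_B$. Both $W$ and the number of leaves are at most $d^{\beta+\gamma+o(1)}$. In particular, $m\le W\le d^r$ for large $d$.

Fix $P$, and expand functions in its orthonormal basis
$$\chi_S=\prod_{j\in S}\frac{x_j-p_j}{\sqrt{p_j(1-p_j)}},$$
where $S$ ranges over sets of coordinates with $0<p_j<1$. Only sets $S\subseteq B$ occur in the expansion of $T_B$.

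*Low degrees.* By (1), with probability at least $1-d^{-5r}$ the block $B$ satisfies (2), and then $P_B(R)\le Wd^{-20r}$. For $S\subseteq B$ with $|S|<r$, the function $P_B\chi_S$ lies in $V_B$ and has $\ell_1$ norm at most 1. Lemma 3.3 and Cauchy–Schwarz give
$$|\widehat T_B(S)|\le\zeta+\sqrt{P_B(R)}\le2\sqrt W\,d^{-10r}.$$
There are at most $m$ such sets. So the part of $T_B$ of degree less than $r$ has $L^2(P)$ norm at most $2Wd^{-10r}\le d^{-r}$.

*High degrees.* Since $\|T_B\|_2=1$, the remaining part contributes at most
$$\Big(\sum_{S\subseteq B,\ |S|\ge r}\hat q(S)^2\Big)^{1/2}$$
in magnitude to $\mathbb E_P[qT_B]$. We have $\Pr_B[S\subseteq B]\le(L/d)^{|S|}$ and $\sum_S\hat q(S)^2\le1$. By Jensen's inequality, this contribution has mean at most $(L/d)^{r/2}\le d^{-r/4}$.

The total is at most $d^{-5r}+d^{-r}+d^{-r/4}\le2d^{-r/4}$. ∎

### C.2 From masks to lower bounds

A *mask with leakage $\kappa$* is a function $a:\{0,1\}^d\to\{0,1\}$ such that
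$$\mathcal U(a=1)=o(1),\qquad\sum_{P\text{ poor}}\lambda_P\,P(a=0)\le\kappa .$$
Given a mask, define $f_B(x)=+1$ if $a(x)=1$, and $f_B(x)=T_B(x)$ otherwise. The mask does not depend on $B$, but its variables may overlap $B$.

**Lemma C.2.** *For large $d$, an SQ learner trained on $\mathcal D'\le K\mathcal M$ that has expected error at most $0.49$ under $\mathcal U$ for every $f_B$ satisfies*
$$NK/\tau\ge\frac{0.009}{2d^{-r/4}+\kappa}.$$

**Proof.** For a query $\psi$, let $v(\psi)$ be its mean under $\mathcal D'$ when the label is $+1$ on $\{a=1\}$ and a fair coin elsewhere. This value does not depend on $B$. We have
$$\mathbb E_{\mathcal D'}\psi(x,f_B(x))-v(\psi)=K\,\mathbb E_{\mathcal M}[qT_B],$$
where
$$q(x)=(1-a(x))\,\frac{\psi(x,1)-\psi(x,-1)}2\cdot\frac{\mathcal D'(x)}{K\mathcal M(x)},$$
and $q=0$ wherever $\mathcal M=0$. Since $|q|\le1-a$, the poor components contribute at most $\kappa$ to $|\mathbb E_{\mathcal M}[qT_B]|$. Lemma C.1 handles the rich components. Thus the difference above has mean absolute value at most $K(2d^{-r/4}+\kappa)$ over $B$.

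Let the oracle answer $v(\psi)$ whenever this is within $\tau$ of the true value, and answer exactly otherwise. Fix the learner's coins, and consider the reference run in which every answer is $v(\psi)$. Its queries and its output $h$ do not depend on $B$. By Markov's inequality and a union bound, the actual run differs from the reference run with probability at most $NK(2d^{-r/4}+\kappa)/\tau$ over $B$.

Lemma C.1, applied with $P=\mathcal U$ and $q=h$, gives
$$\mathbb E_B\mathbb E_{\mathcal U}[hf_B]\le2d^{-r/4}+2\,\mathcal U(a=1)=o(1).$$
The learner's error, averaged over $B$ and its coins, is therefore at least
$$\tfrac12-o(1)-NK(2d^{-r/4}+\kappa)/\tau .$$
This average is at most $0.49$, which proves the lemma. ∎

### C.3 DNFs

**Proof of Theorem 3.1.** Put
$$\gamma=\frac{\alpha-\beta}2,\qquad w=\lceil2\alpha\log d\rceil,\qquad\delta=\frac1{4w},\qquad\Lambda=\lceil\log^2d\rceil .$$
Then $r=\Theta(\log d/\log\log d)$.

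A poor component $P$ has at least $d/2$ coordinates with $\rho_j\le2\delta$. Choose $\Lambda$ disjoint sets of $w$ such coordinates. For each set, form the term stating that $x$ agrees with the center of $P$ on that set. Under $P$ these terms are independent, and each holds with probability at least $1-2\delta w=1/2$.

One such collection of terms serves all homogeneous components with $p<\delta$, and one serves all those with $p>1-\delta$. Let $a$ be the disjunction of all the terms. There are at most $(t+2)\Lambda$ of them, so
$$\mathcal U(a=1)\le(t+2)\Lambda2^{-w}=o(1).$$
The leakage is at most $2^{-\Lambda}\le d^{-\log d}$.

Each $f_B$ is the disjunction of $a$ with the positive leaves of $T_B$. It has at most $(t+2)\Lambda+d^{\beta+\gamma+o(1)}\le d^\alpha$ terms. Lemma C.2 completes the proof. ∎

### C.4 Decision trees

**Lemma C.3.** *Fix $\beta\ge0$ and $\gamma>0$. There is $b>0$ such that, for large $d$ and every $\delta\le1/4$, some mask depends on at most $(\beta+\gamma)\log d$ variables and has leakage at most $d^{\beta+\gamma-b\log(1/\delta)}$.*

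**Proof.** Put $w=\lfloor(\beta+\gamma)\log d\rfloor$ and $J=\lceil b\log d\rceil$. Choose the constant $b$ small enough that $J\le w$ and $\sum_{i<J}\binom wi\le d^{\gamma/2}$.

The poor components have at most $t+2$ distinct centers. For a set $G$ of $w$ coordinates, let $a(x)=1$ if $x$ differs from one of these centers in fewer than $J$ coordinates of $G$. For every $G$,
$$\mathcal U(a=1)\le(t+2)\,d^{\gamma/2}\,2^{-w}=O(d^{-\gamma/2}).$$

For a poor component $P$, a union bound gives
$$P(a=0)\le\sum_{I\subseteq G,\ |I|=J}\ \prod_{j\in I}\rho_j .$$
By Maclaurin's inequality, the mean of $\prod_{j\in I}\rho_j$ over all $J$-subsets $I$ of $[d]$ is at most $\rho(P)^J\le\delta^J$. The leakage therefore has mean at most $2^w\delta^J$ over a random $G$, and some $G$ achieves this bound. ∎

**Proof of Theorem 3.2.** For (a), take $\delta=1/4$, $\gamma=(\alpha-\beta)/2$ and $a\equiv0$. There are no poor components, so $\kappa=0$. Each $f_B=T_B$ has at most $d^\alpha$ leaves, and $r=\Theta(\log d/\log\log d)$. Apply Lemma C.2.

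For (b), take $\delta=2^{-\sqrt{\log d}}$ and $\gamma=(\alpha-2\beta)/3$. Then $r=\Theta(\sqrt{\log d})$, and the mask of Lemma C.3 has leakage $d^{-\Omega(\sqrt{\log d})}$. A tree for $f_B$ reads the variables of the mask and then, if needed, runs $T_B$. It has at most $d^{2\beta+2\gamma+o(1)}\le d^\alpha$ leaves. Apply Lemma C.2 again. ∎

## D The Reduction from Juntas

**Proof of Theorem 4.1.** Write $\mathcal D'$ as a mixture of slices and $t$ products. Form $\mathcal M$ by replacing slice $j$ with the homogeneous product of bias $j/d$, keeping its weight.

*The mask.* Apply Lemma C.3 with $\beta=\gamma=\alpha/4$. Choose $\delta$ to be a constant small enough that the leakage is at most $d^{-C-3}$. The mask $a$ depends on at most $(\alpha/2)\log d$ variables.

*The blocks.* Let $L=\lceil A\log d\rceil$ for a large constant $A$, and choose disjoint random blocks $B_1,\dots,B_n$ of $L$ coordinates. By (1) and a union bound over $tn$ pairs, we can fix the blocks so that (2) holds on every block for every rich non-homogeneous component. It holds automatically for every rich homogeneous product.

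On each block, apply Lemma 3.3 with $\zeta=d^{-C-4}$. Take $V$ to be the span of the marginals of the $t$ products and the $L+1$ slice indicators. For large $A$, the resulting trees $T_1,\dots,T_n$ satisfy
$$|\mathbb E_PT_i|\le\zeta+We^{-\delta L/2}\le2d^{-C-4}$$
for every rich component $P$ and for $P=\mathcal U$. The blocks are independent under $P$. Hence
$$Z(x)=(T_1(x),\dots,T_n(x))$$
is within total variation distance $nd^{-C-4}$ of uniform. Each $T_i$ has $O(t\log^3d)$ leaves, which is at most $(t\log d)^4$ for large $d$.

*The target.* Given a $k$-junta $g$ on $\{\pm1\}^n$, define $f(x)=+1$ if $a(x)=1$, and $f(x)=g(Z(x))$ otherwise. Reading the mask and then the $k$ relevant trees computes $f$ with at most
$$d^{\alpha/2}(t\log d)^{4k}\le d^\alpha$$
leaves.

*Simulating one component.* Suppose $P$ is rich. Take a fresh uniform example $(z,g(z))$, and sample $x\sim P$ conditioned on $Z(x)=z$. Label $x$ by $+1$ if $a(x)=1$, and by $g(z)$ otherwise. The label equals $f(x)$, and the law of $x$ is within $nd^{-C-4}$ of $P$. The conditioning is done block by block by rejection sampling, and each attempt succeeds with probability at least $1/3$.

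If $P$ is poor, sample $x\sim P$ and label it $+1$. This label is wrong with probability at most $P(a=0)$.

*Simulating $\mathcal D'$.* Choose a component of $\mathcal D'$ according to its weight. For a product, use the procedure above. For slice $j$, repeat the procedure with bias $j/d$ until $|x|=j$, stopping after $d^2$ trials. Exact samples would fail to reach the slice with probability $e^{-\Omega(d)}$.

The learner uses at most $d^C$ examples. The total simulation error is thus at most
$$d^{C+2}\big(nd^{-C-4}+d^{-C-3}\big)+o(1)=o(1).$$
Stopping each blockwise rejection loop after $d$ attempts, and rounding all probabilities to $d$ bits, adds $o(1)$. The mixture, mask and trees do not depend on $g$, and we hardwire them into the circuit.

*Predicting.* Given a uniform test point $z$, sample $x\sim\mathcal U$ conditioned on $Z(x)=z$, and return the learner's prediction at $x$. The law of $x$ is within $o(1)$ of $\mathcal U$, and $f(x)=g(z)$ unless $a(x)=1$. The expected error is therefore at most $\epsilon+o(1)$. The whole circuit has size $d^{O(C)}$. ∎

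## E Learning from Many Sources

In this appendix, inputs lie in $\{\pm1\}^d$ and $\hat f(S)$ denotes a Fourier coefficient under $\mathcal U$. We use the following published result.

**Theorem E.1 (Feldman, 2012).** *There are $\Delta=O(\ell)$, $\theta=2^{-O(\ell)}$ and a randomized algorithm with the following guarantee. Its input is a list of estimates that approximate every coefficient $\hat f(S)$ with $|S|\le\Delta$ of an $s$-term DNF $f$ to within $\theta$, where unlisted coefficients are estimated by zero. Without further access to $f$, it outputs a hypothesis of expected error at most $\epsilon/2$ under $\mathcal U$. Its running time is polynomial in $d$, $s/\epsilon$ and the length of the list.*

Let $F(\mu)=\sum_S\hat f(S)\mu^S$. This is the mean of $f$ under the product distribution with mean vector $\mu$. Its partial derivatives satisfy
$$\partial_IF(\mu)=\mathbb E_\mu\Big[f(x)\prod_{j\in I}\frac{x_j-\mu_j}{1-\mu_j^2}\Big],\qquad\sum_I\partial_IF(\mu)^2\prod_{j\in I}(1-\mu_j^2)=1.\tag{3}$$
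The second identity is Parseval's. When $|\mu_j|\le1/50$, each factor in the first product has magnitude at most 2.

Choose an integer $J=O(\ell)$, $J\ge1$, with $50^{-J}\le\theta\,11^{-J}/4$, and put
$$Y=\Big\{\frac{J+i}{100J}:0\le i\le J\Big\},\qquad\xi=\frac{\theta\,11^{-J}\,400^{-\Delta}}{64}=2^{-O(\ell)}.$$

**Lemma E.2.** *Let $f$ be $\pm1$-valued, and let $I\subseteq S$ with $|S|\le\Delta$ and $|\hat f(S)|\ge\theta/2$. For $\nu$ uniform in $[-1,1]^d$, with probability at least $1/2$ some $y\in Y$ satisfies $|\partial_IF(y\nu)|\ge\xi$.*

**Proof.** Write $\phi(y)=\partial_SF(y\nu)=\sum_j\phi_jy^j$. This polynomial depends only on the coordinates of $\nu$ outside $S$, and $\phi_0=\hat f(S)$. Orthogonality of the monomials in $\nu$ gives $\mathbb E\sum_j\phi_j^2\le1$. So with probability at least $3/4$, all $|\phi_j|\le2$. On this event, the terms of degree greater than $J$ sum to at most $50^{-J}$ in magnitude on $Y$.

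The Lagrange weights for extrapolating a polynomial of degree $J$ from $Y$ to $0$ have total magnitude at most
$$\sum_{i=0}^J\frac{(2J)^J}{i!\,(J-i)!}=\frac{(4J)^J}{J!}\le11^J.$$
Hence some $y\in Y$ has $|\phi(y)|\ge\theta\,11^{-J}/4$. Fix the coordinates of $\nu$ outside $S$, and fix such a $y$.

Now $H=\partial_IF(y\nu)$ is multilinear in $(\nu_j)_{j\in S\setminus I}$. Its top coefficient is $u=y^{|S\setminus I|}\phi(y)$, so $|u|\ge100^{-\Delta}\theta\,11^{-J}/4$.

For $z$ uniform in $[-1,1]$ and reals $b_1\ne0$ and $b_0$, we have $\mathbb E|b_1z+b_0|^{-1/2}\le2|b_1|^{-1/2}$. Applying this one variable at a time gives $\mathbb E|H|^{-1/2}\le2^\Delta|u|^{-1/2}$. By Markov's inequality, with conditional probability at least $3/4$,
$$|H|\ge\frac{|u|}{16\cdot4^\Delta}\ge\xi .$$
The overall probability is at least $9/16$. ∎

**Proof of Theorem 5.1.** Draw $\nu^1,\dots,\nu^{t_0}$ independently and uniformly from $[-1,1]^d$. Let $\mathcal D'$ be the equal-weight mixture of $\mathcal U$ and the products with mean vectors $y\nu^i$, for $y\in Y$ and $i\le t_0$. It has $t=t_0(J+1)+1$ components, and all its biases lie in $[0.49,0.51]$.

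*Choosing the mixture.* Choose $w=O(\ell)$ with $2^{\Delta+1}s(0.51)^w\le\xi/2$. Let $f'$ be obtained from $f$ by deleting all terms with more than $w$ literals. By (3), this changes each derivative of order at most $\Delta$, at each component, by at most $\xi/2$. In particular, $|\hat f(S)|\ge\theta$ implies $|\hat f'(S)|\ge\theta/2$ when $|S|\le\Delta$.

For a given $f'$, at most $2^{\Delta+2}/\theta^2$ pairs $(I,S)$ satisfy the hypotheses of Lemma E.2. Each pair fails for all the $\nu^i$ with probability at most $2^{-t_0}$. Therefore $t_0=O(\ell)$ handles a fixed target with probability at least $1-\epsilon/2$, as needed for (b).

There are at most $(2d+2)^{ws}$ possible functions $f'$. So for $t_0=O(s\ell\log d)$, some choice of the vectors handles all targets at once, as needed for (a).

In either case, a successful choice has the following property:

> If $|S|\le\Delta$ and $|\hat f(S)|\ge\theta$, then every $I\subseteq S$ has $|\partial_IF(\mu)|\ge\xi/2$ for some component $\mu$.

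Rounding the means to $O(\ell+\log d)$ bits preserves this property with $3\xi/8$ in place of $\xi/2$, since the derivatives of the next order are bounded by $2^{\Delta+1}$.

*Querying one component.* As in the junta algorithm of Medvedev et al. (2026), weight a query by $P_i(x)/\sum_jP_j(x)\in[0,1]$. Its mean under $\mathcal D'$ is then $1/t$ times its mean under component $P_i$. By (3), one query of tolerance $\xi/(8t2^\Delta)$ estimates any derivative of order at most $\Delta$, at any component, to within $\xi/8$.

*Finding the large coefficients.* Start with the empty set. For $\Delta$ rounds, extend each retained set by one coordinate in every possible way. Retain an extension if its estimated derivative has magnitude at least $\xi/4$ at some component.

By the property above, every $S$ with $|S|\le\Delta$ and $|\hat f(S)|\ge\theta$ is retained. Every retained nonempty set has a true derivative of magnitude at least $\xi/8$ at some component. By (3), there are at most $64\,t\,2^\Delta/\xi^2$ such sets, so the search takes polynomial time.

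Finally, estimate the coefficients of the retained sets to within $\theta$ using the component $\mathcal U$, and apply Theorem E.1. The expected error is at most $\epsilon/2$ in case (a), and at most $\epsilon$ in case (b). ∎
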